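# A Square-Root Law for Monotonic Interventions in Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models let an overseer correct intermediate concepts. A recently proposed monotonic intervention loss penalises every correction that raises an example's task loss. We ask how much a model can gain from partial interventions while keeping this penalty small. When concepts are independent given the input, and each is either known or appreciably uncertain, the answer is a square-root law. Up to any fixed tolerance in risk, the best model with cumulative harm $h\ge1$ is as good as a Bayes predictor restricted to $\Theta(h^2)$ concepts, and no better. The law holds for every such classification task, for cross-entropy and all bounded losses, with constants independent of the number of concepts. A companion lower bound allows arbitrary dependence between concepts. We also show that every unrestricted minimiser of the proposed training objective has $h\le1$, however small the penalty's positive weight. On a logistic task with $k$ concepts, such a minimiser keeps only an $O(k^{-1/2})$ fraction of the value of partial interventions. Finally, we trace the obstruction to the architecture: a head that remembers its previous prediction is near-optimal at every step, with harm bounded independently of $k$.

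## 1 Introduction

Concept-based models (CMs) route predictions through concepts that a person can inspect and overwrite (Koh et al., 2020). Overseers seldom check every concept, so the value of this interface depends on how a model behaves when only some concepts have been corrected.

Verghese et al. (2026) showed that partial corrections can raise task risk even when full correction is safe. Their remedy is the *monotonic intervention loss* $\mathcal L_{\rm mono}$, which charges each example for every increase in its loss along a random sequence of corrections. Combined with the endpoint loss $\mathcal L_{\rm int}$ of Espinosa Zarlenga (2026), it greatly reduces measured harm. A later audit found that the trained models also gain less from corrections (Lai et al., 2026).

The lost gain could be due to linear heads, a poor weight or imperfect optimisation. It could also be unavoidable. We therefore ask: **among all models with a given value of $\mathcal L_{\rm mono}$, how helpful can partial interventions be?**

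Our contributions are: (1) we prove that, for conditionally independent concepts, a bound on $\mathcal L_{\rm mono}$ is equivalent to a bound on the number of concepts a model may use; (2) we give explicit bounds for individually weak concepts, and lower bounds under arbitrary dependence; (3) we show that minimisers of the combined objective postpone their response to corrections; and (4) we show that one remembered prediction removes the obstruction.

## 2 Related Work

**Intervention Harm.** Our setting and objective come from Verghese et al. (2026). The closest subsequent work is the empirical audit of Lai et al. (2026). On CUB, with the uncorrected prediction fixed, their penalised model retains 8.5% of the first-step harm and 9.3% of the useful gain. Rescaling the unpenalised response reproduces its mean single-concept outcomes. They note that the penalty charges steps on which population risk falls, and suggest this as a mechanism. Our lower bounds cover all encoders and heads. We know of no earlier characterisation of the optimal trade-off.

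**Per-example Monotonicity.** Jazbec et al. (2023) distinguish average from per-example monotonicity in early-exit networks. Stateless and state-aware algorithms are contrasted in work on algorithmic stability (Meulemans et al., 2018). Our upper bounds use two standard devices: randomly shifted grids (Kalai and Vempala, 2005) and event-triggered updates (Åström and Bernhardsson, 2002).

**Influences of Boolean Functions.** Friedgut (1998) approximates a function of total influence $I$ using $2^{O(I)}$ coordinates. Our quadratic dependence comes instead from the principle of Benjamini, Kalai and Schramm (1999) that small squared influences force noise sensitivity. Lemma 2 is a dual form of that principle. We also use the level-1 inequality (Talagrand, 1996) along a random revealing process, as do Eldan, Wigderson and Wu (2023), and a discrete forward–backward martingale decomposition in the spirit of Föllmer, Protter and Shiryayev (1995).

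## 3 Understanding the Price of Monotonicity

### 3.1 Problem Setup

A *task* is a joint law of an input $X$, concepts $C\in\{0,1\}^k$ and a label $Y$ with $n\ge2$ values. The loss $L(y,a)$ is either the cross-entropy $-\log a(y)$ or any loss with values in $[0,1]$. For $S\subseteq[k]$, let $p_S$ be the conditional law of $Y$ given $(X,C_S)$. For binary labels, we identify a law with its probability of label 1.

A *model* is a family of measurable predictions $f_S(X,C_S)$, one for each corrected set $S$. Write $\ell_S=L(Y,f_S)$, and assume that the risks $\mathcal R_S=\mathbb E\ell_S$ are finite.

**Hybrid Concept Bottleneck Models (CBMs).** A Hybrid CBM applies a head to predicted concepts and a residual $\mathbf z$, after overwriting the concepts in $S$. It is therefore a model in our sense. Conversely, every model is a Hybrid CBM with $\mathbf z=X$ and predicted concepts in $(0,1)^k$, because the head can recognise corrected entries by their values 0 and 1. Our only structural assumption is that the output ignores the *order* of corrections.

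### 3.2 Harm Budgets and Concept Budgets

Let $\pi=(i_1,\dots,i_k)$ be a uniform ordering independent of the data, and put $S_s=\{i_1,\dots,i_s\}$.

**Definition 1 (Cumulative harm and mean risk).** Define
$$\mathcal H=\sum_{s=1}^k[\ell_{S_s}-\ell_{S_{s-1}}]_+,\qquad H(f)=\mathbb E\mathcal H,\qquad \bar R(f)=\frac1{k+1}\sum_{s=0}^k\mathbb E\ell_{S_s}.$$
The best mean risk under a *harm budget* $h$ is $M(h)=\inf\{\bar R(f):H(f)\le h\}$.

With the uniform-depth sampling of Verghese et al. (2026), $H(f)=k\mathcal L_{\rm mono}$ exactly. Under 0–1 loss, $\mathcal H$ counts the corrections that turn a right answer into a wrong one.

**Definition 2 (Concept budget).** Let $\Phi(p)=\inf_a\sum_yp(y)L(y,a)$. For real $m\ge0$, define
$$B(m)=\inf_J\ \frac1{k+1}\sum_{s=0}^k\mathbb E\,\Phi\big(p_{S_s\cap J(X)}\big),$$
where $J$ ranges over measurable *shortlists* $J(x)\subseteq[k]$ with $|J(x)|\le m$.

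Thus $B(m)$ is the best mean risk of a model that selects $m$ concepts for each input and ignores corrections to the others. We call $B(0)-\bar R(f)$ the *gain* of $f$.

Under cross-entropy, the Bayes model $f_S=p_S$ attains $B(k)$ and satisfies $\mathcal R_{S\cup\{i\}}\le\mathcal R_S$ on every edge. Population monotonicity therefore costs nothing. Any price comes from imposing monotonicity on each example.

### 3.3 A Harm Budget of $h$ Buys About $h^2$ Concepts

For $\alpha\in(0,1/2]$, call a task *$\alpha$-independent* if the concepts are independent given $X$ and each $\Pr(C_i=1\mid X)$ lies in $\{0,1\}\cup[\alpha,1-\alpha]$. The dependence of $Y$ on $(X,C)$ is unrestricted, so the concept set may be complete or incomplete.

**Theorem 1 (Square-root law).** *For every $\varepsilon\in(0,1)$, $\alpha$ and $n$, there is a constant $K$ such that the following hold for every $k$, every $\alpha$-independent task, every loss as above, and all $h,m\ge0$.*

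1. *$M(h)\le B(h^2/K)+\varepsilon$. Under cross-entropy, $M(h)\le B(2h^2/\log n)$. This part holds for all tasks.*
2. *$M(h)\ge B\big(K(1+h)^2\big)-\varepsilon$.*
3. *If $\bar R(f)\le B(m)-\varepsilon$, then $\Pr\big(\mathcal H\ge\sqrt m/K-1\big)\ge1/K$.*

See Appendix B for a proof. Parts 1 and 2 compare the two budgets on each individual task. Part 3 shows that the harm cannot be confined to a vanishing fraction of examples and orderings.

The reason for the law is that any corrected concept could have been corrected last. A model that barely reacts to the latest correction must therefore be insensitive to each earlier one. Combining $m$ comparable pieces of evidence requires total sensitivity of order $\sqrt m$. A bounded loss cannot move that far without moving upwards for about half the distance.

### 3.4 Weak Concepts and Correlated Concepts

The constant $K$ is large. When no single concept matters much, small explicit constants suffice.

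**Theorem 2 (Weak concepts).** *Let $Y$ be binary and the concepts independent given $X$. Suppose that flipping one concept changes $\Pr(Y=1\mid X,C)$ by at most $\tau>0$. Let $\gamma$ be the gain of $f$.*

1. *Under 0–1 loss, $\gamma\le2\tau(2H(f)+1)$. If $\gamma>0$, then $\Pr\big(\mathcal H\ge\frac{\gamma}{8\tau}-\frac12\big)\ge\gamma^2/9$.*
2. *Under cross-entropy, if $\Pr(Y=1\mid X)=1/2$, then $\gamma\le4\tau(2H(f)+1)$.*

For dependent concepts, we use the randomness of the overseer's choices. Let $S\sim\nu_t$ contain each concept independently with probability $t$. For binary labels, define
$$D(m)=\int_0^1\mathbb E_{X,C}\Big[\min_{|J|\le m}\mathbb E_{S\sim\nu_t}\operatorname{Var}(p_S\mid X,C,S\cap J)\Big]\,dt.$$
This measures the disagreement between two Bayesian overseers who make the same inspection choices on $J$ and independent choices elsewhere. Here $J$ may be chosen after seeing all the concepts.

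**Theorem 3 (Arbitrary dependence).** *Consider any task with binary labels, under cross-entropy.*

1. *If $|p_{S\cup\{i\}}-p_S|\le\tau$ for all $S$ and $i$, then $\bar R(f)-B(k)\ge2D(0)-\tau(2H(f)+1)$.*
2. *For every $\varepsilon\in(0,1)$, there is a constant $K'$ depending only on $\varepsilon$ such that*
$$\bar R(f)-B(k)\ge2D\big(K'(1+H(f))^2\big)-\varepsilon.$$

Both theorems are proved in Appendix C.

## 4 Minimising Cumulative Harm

In this section the loss is cross-entropy. Proofs are in Appendix D.

**What the Combined Objective Selects.** Fix a soft concept encoder, so that the concept loss is constant and stopping its gradient has no effect. Let the residual encoder and head be unrestricted. The objective of Verghese et al. (2026) becomes
$$\mathcal L(f)=\mathcal R_\varnothing+\lambda_{\rm int}\mathcal R_{[k]}+\frac{\lambda_{\rm mono}}kH(f).$$
The *waiting model* $f^{\rm w}$ outputs $p_\varnothing$ until every concept is corrected, and then outputs $p_{[k]}$. Its initial and endpoint risks are the Bayes risks $\mathcal R^*_\varnothing$ and $\mathcal R^*_{[k]}$. It has no partial intervention harm, because it ignores all partial interventions.

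**Theorem 4 (Minimisers postpone their response).** *Let $\lambda_{\rm int}\ge0$ and $\lambda_{\rm mono}>0$.*

1. *Every model with $\mathcal L(f)\le\mathcal L(f^{\rm w})$, and hence every global minimiser, satisfies*
$$H(f)\le1,\qquad \mathcal R_\varnothing-\mathcal R_\varnothing^*+\lambda_{\rm int}(\mathcal R_{[k]}-\mathcal R^*_{[k]})\le\lambda_{\rm mono}/k.$$
*On an $\alpha$-independent task, it therefore has $\bar R(f)\ge B(4K)-\varepsilon$.*
2. *Suppose every label has positive probability given $(X,C)$, and let $f$ be a global minimiser. For almost every $x$, every $S$ and every label $y$, the probability $f_S(x,c_S)(y)$ lies between $f_\varnothing(x)(y)$ and $f_{[k]}(x,c)(y)$ for every possible completion $c$ of $c_S$.*

By part 1, a minimiser on an $\alpha$-independent task is worth only a bounded number of concepts, however many it is given. By part 2, it raises a label's probability only when every possible outcome of the unchecked concepts would also raise it.

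**Remembering One Prediction.** Adding $\bar R$ to the objective would discourage waiting, but no change of objective can evade Theorem 1. A change of architecture can. Let the head store its previous output, start from $q_0=p_\varnothing$, and set
$$q_s=\begin{cases}p_{S_s},&\mathrm{KL}(p_{S_s}\Vert q_{s-1})>\varepsilon,\\ q_{s-1},&\text{otherwise.}\end{cases}$$

**Theorem 5 (Memory removes the price).** *Consider any task, and any policy that selects the next concept using $X$, earlier corrections and independent randomness. At every step, this head has risk within $\varepsilon$ of the Bayes model's risk. Its risk never increases, and*
$$\mathbb E\mathcal H\le\frac{I(Y;C\mid X)}{\sqrt{2\varepsilon}}\le\frac{\log n}{\sqrt{2\varepsilon}}.$$

The resulting dependence on order is mild. By Pinsker's inequality, two orderings of the same corrections give predictions within total variation distance $\sqrt{2\varepsilon}$.

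## 5 Worked Examples

Throughout, $X$ is constant and $\operatorname{sig}(u)=1/(1+e^{-u})$.

**Rescaling is optimal up to a constant on a logistic task.** Take independent fair concepts, cross-entropy, and
$$\Pr(Y=1\mid C)=\operatorname{sig}\Big(k^{-1/2}\sum_i(2C_i-1)\Big).$$
By the central limit theorem, the Bayes gain $G_k$ tends to a positive constant. Theorem 2 applies with $\tau=1/(2\sqrt k)$.

For $0\le\theta\le1/2$, the rescaled model $(1-\theta)/2+\theta p_S$ gains at least $\theta G_k$ by convexity. Its probabilities are at least $1/4$, so each step changes its loss by at most $4\theta\tau$. Hence, for $1\le h\le\sqrt k$,
$$\frac{G_k}{2}\frac h{\sqrt k}\ \le\ B(0)-M(h)\ \le\ 6\frac h{\sqrt k}.$$
In this range no model beats rescaling by more than a constant factor, in line with the findings of Lai et al. (2026). Every minimiser of $\mathcal L$ gains at most $6/\sqrt k$. Keeping half the Bayes gain requires harm $\Theta(\sqrt k)$ without memory and $O(1)$ with it.

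**Correlated concepts pay the same price.** Let $Y$ be a fair bit. Given $Y$, let each concept independently equal $Y$ with probability $\operatorname{sig}(k^{-1/2})$. Then $p_S=\operatorname{sig}\big(k^{-1/2}\sum_{i\in S}(2C_i-1)\big)$, so Theorem 3 applies with $\tau=1/(4\sqrt k)$.

Given $C$ and $t$, the argument of $\operatorname{sig}$ is asymptotically Gaussian, with variance $t(1-t)$ and a mean that is bounded in probability. Thus $D(0)$ stays bounded away from zero. Any model with excess mean risk at most $D(0)$ has $H(f)\ge2D(0)\sqrt k-1/2$.

**The hypotheses of Theorem 1 are needed.** Use 0–1 loss. Let $Y$ be the OR of $b$ disjoint blocks, each the AND of $w$ concepts. Take the concepts independent with mean $\mu$, where $b\mu^w=1/2$, so that $\Pr(Y=1)\le1/2$. Predicting 1 exactly when some block is fully confirmed causes no harm and gains
$$\int_0^1\Big(1-\big(1-\tfrac{t^w}{2b}\big)^b\Big)dt\ge\frac1{3(w+1)}.$$
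A shortlist of size $m$ meets at most $m$ blocks. Deleting those blocks changes $Y$ with probability at most $m/(2b)$, so the shortlist gains at most $m/b$. Taking $w=1$ and $b=k$ shows that $K$ must depend on $\alpha$. Taking $\mu=1/2$ and $\varepsilon=1/(6(w+1))$ gives $K\ge\varepsilon2^{w-1}$, so $K$ must be at least exponential in $1/\varepsilon$.

To see that independence is needed, replace $k^{-1/2}$ by $k^{-1/4}$ in the correlated example. Wait until half the concepts are corrected, and then predict their majority. By Hoeffding's inequality, this has harm $o(1)$ and gain $1/4-o(1)$, whereas any bounded shortlist gains $o(1)$.

## 6 Discussion and Conclusion

**Implications for Training.** On tasks that combine many weak pieces of evidence, three goals conflict: helpful partial interventions, bounded cumulative harm, and independence from the order of corrections. Any two can be met, by the Bayes model, the waiting model or the head with memory. If the aim is only population safety, the hinge in $\mathcal L_{\rm mono}$ can be moved outside the expectation over examples. The Bayes model then incurs no penalty.

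**Limitations and Future Work.** Our proof bounds $\log K$ by a polynomial in $n$, $1/\alpha$ and $1/\varepsilon$. Theorem 1 is therefore a scaling law and gives no useful numerical bound at $k=50$. Under general dependence we have a lower bound for binary labels, but no matching characterisation. Theorem 4 concerns unrestricted heads, whereas Verghese et al. (2026) train linear ones. Our constructions use the true posteriors, and we report no experiments. Learning a head with memory from finite data remains to be studied.

**Conclusion.** For $\alpha$-independent tasks, per-example monotonicity limits how many concepts a CM can benefit from, at an exchange rate of $\sqrt m$ harm for $m$ concepts. Letting the head remember its last prediction lifts this limit.

## References

- K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE CDC*, 2002.
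- I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.
- R. Eldan, A. Wigderson and P. Wu. An optimal "It ain't over till it's over" theorem. *STOC*, 2023. arXiv:2208.03450.
- M. Espinosa Zarlenga. In defense of information leakage in concept-based models. arXiv:2606.10669, 2026.
- H. Föllmer, P. Protter and A. N. Shiryayev. Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1, 1995.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.
- M. Jazbec, J. U. Allingham, D. Zhang and E. Nalisnick. Towards anytime classification in early-exit architectures by enforcing conditional monotonicity. arXiv:2306.02652, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS* 71, 2005.
- P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.
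- T. Lai, W. Yue, H. Li, C. Hao and Q. Li. When lower harm misleads: Auditing concept corrections. arXiv:2611.22084, 2026.
- W. Meulemans, B. Speckmann, K. Verbeek and J. Wulms. A framework for algorithm stability and its application to kinetic Euclidean MSTs. *LATIN*, 2018.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.
- G. Verghese, C. J. Soelistyo, M. Espinosa Zarlenga, A. Barp and C. R. S. Banerji. Harmful partial interventions and benign leakage in concept-based models. arXiv:2610.21750, 2026.

## A Preliminaries

Unmarked norms are $L^2$ norms. Let $\mathcal F_s=\sigma(X,\pi,C_{S_s})$. We use four elementary facts.

**(F1)** A sequence in $[0,1]$ has total variation at most one plus twice its upward variation. Hence a $[0,1]$-valued loss has total variation at most $2\mathcal H+1$ along a path. Under cross-entropy, the same bound holds for the probability assigned to the true label, because $1-e^{-\ell}$ is increasing and 1-Lipschitz for $\ell\ge0$.

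**(F2)** For probability vectors $p,q$, the bound $\log u\le u-1$ and Pinsker's inequality give
$$\sum_yp(y)\Big[\log\frac{q(y)}{p(y)}\Big]_+\le\mathrm{TV}(p,q)\le\sqrt{\mathrm{KL}(p\Vert q)/2}.$$

**(F3)** If $t$ is uniform on $[0,1]$ and $S\sim\nu_t$, then $S$ has the law of $S_s$ with $s$ uniform on $\{0,\dots,k\}$. In particular, it contains a given set $T$ with probability $1/(|T|+1)$. For any function $G$ of an edge,
$$\int_0^1\sum_i\mathbb E_{S\sim\nu_t}G(S\setminus\{i\},i)\,dt=\sum_{s=1}^k\mathbb E\,G(S_{s-1},i_s).$$
These statements follow from $\int_0^1t^a(1-t)^b\,dt=a!\,b!/(a+b+1)!$.

**(F4)** If $\mathbb EQ\ge2a>0$, then $\Pr(Q\ge a)\ge a^2/\mathbb EQ^2$, by Cauchy–Schwarz.

The first lemma expresses the fact that any correction could have been the last.

**Lemma 1.** *Let $w_i(X,C)$ be bounded, with $\mathbb E[w_i\mid X,C_{-i}]=0$. Put $W=\sum_iw_i$, $\sigma^2=\sum_i\|w_i\|^2$ and $\omega_s=\mathbb E[w_{i_s}\mid\mathcal F_s]$. Let $F_S(X,C_S)\in[0,1]$ and $0\le k_0\le k$, and define*
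$$Q=\sum_{s=1}^{k_0}\frac s{k+1}(F_{S_s}-F_{S_{s-1}})\,\omega_s.$$
*Then*
$$\sum_s\|\omega_s\|^2\le\sigma^2,\qquad\mathbb EQ=\frac1{k+1}\sum_{s=0}^{k_0}\mathbb E[F_{S_s}W],\qquad\|Q\|\le\tfrac12\|W\|+\sigma.$$

*Proof.* The first claim is Jensen's inequality. Write $G_s=F_{S_s}-1/2$ and $W_s=\mathbb E[W\mid\mathcal F_s]$. Then
$$(k+1)Q=\sum_{s=1}^{k_0}G_sW_s+\sum_{s=1}^{k_0}G_s(s\omega_s-W_s)-\sum_{s=1}^{k_0}sG_{s-1}\omega_s.$$
Since $\mathbb E[w_i\mid X,C_S]=0$ for $i\notin S$, we have $\mathbb E[\omega_s\mid\mathcal F_{s-1}]=0$. The third sum therefore consists of martingale differences.

Let $\mathcal G_s=\sigma(X,C,i_{s+1},\dots,i_k)$. Given $\mathcal G_s$, the set $S_s$ and the value $G_s$ are known, and $i_s$ is uniform on $S_s$. Thus
$$\mathbb E[s\omega_s\mid\mathcal G_s]=\sum_{i\in S_s}\mathbb E[w_i\mid\mathcal F_s]=W_s.$$
As $\omega_s$ is $\mathcal G_{s-1}$-measurable, the second sum consists of reverse martingale differences.

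Each of these two sums has mean zero and, by orthogonality, squared norm at most $\frac14\sum_ss^2\|\omega_s\|^2\le(k+1)^2\sigma^2/4$. The first sum has norm at most $(k+1)\|W\|/2$. Its mean is $\sum_{s=0}^{k_0}\mathbb E[F_{S_s}W]$, because $\mathbb E[W\mid X]=0$. ∎

For the next two lemmas, let $c_i$ be independent bits with means $\mu_i\in[\alpha,1-\alpha]$. Put $\phi_i=(c_i-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$, so that $|\phi_i|\le\alpha^{-1/2}$. The products $\phi_T=\prod_{i\in T}\phi_i$ form an orthonormal basis, and we write $g=\sum_T\hat g(T)\phi_T$. Set
$$\partial_jg=\sqrt{\mu_j(1-\mu_j)}\,\big(g|_{c_j=1}-g|_{c_j=0}\big)=\sum_{T\ni j}\hat g(T)\phi_{T\setminus\{j\}}.$$
Hypercontractivity (O'Donnell, 2014, Theorem 10.21) states that a function $v$ of degree at most $d$ satisfies $\|v\|_4^2\le(9/\alpha)^{d/2}\|v\|^2$. Hence, for any event $E$,
$$\mathbb E[v^2\mathbf 1_E]\le(9/\alpha)^{d/2}\|v\|^2\Pr(E)^{1/2}.\tag{1}$$
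Given $\delta\in(0,1/2]$, set $d=\lceil\delta^{-2}\rceil$ and $\operatorname{Inf}_i(g)=\sum_{T\ni i,\,|T|\le d}\hat g(T)^2$. Note that $\sum_i\operatorname{Inf}_i(g)\le d\|g\|^2$.

**Lemma 2.** *Let $g$ take values in $[0,1]$, let $m>0$, and suppose $\operatorname{Inf}_i(g)\le d/m$ for all $i\notin J$. Then*
$$g-\mathbb E[g\mid c_J]=\sum_iw_i+r+g^{\rm hi},\qquad g^{\rm hi}=\sum_{T\not\subseteq J,\,|T|>d}\hat g(T)\phi_T,$$
*where $\mathbb E[w_i\mid c_{-i}]=0$ and, for a constant $K_0=K_0(\alpha,\delta)$,*
$$|w_i|\le K_0/\sqrt m,\qquad\sum_i\|w_i\|^2\le\tfrac14,\qquad\|r\|\le\delta,\qquad\Big\|\sum_iw_i\Big\|\le1.$$

*Proof.* Put $v_i=0$ for $i\in J$. For $i\notin J$, let
$$v_i=\sum_{|T|\le d,\ \max(T\setminus J)=i}\hat g(T)\phi_{T\setminus\{i\}}.$$
Then $g-\mathbb E[g\mid c_J]-g^{\rm hi}=\sum_i\phi_iv_i$, and this function has norm at most $\sqrt{\operatorname{Var}g}\le1/2$. Each $v_i$ does not depend on $c_i$ and has degree at most $d-1$. Moreover, $\|v_i\|^2\le d/m$ and $\sum_i\|v_i\|^2\le1/4$.

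Set $A=d(9/\alpha)^{d/2}/(\delta^2\sqrt\alpha)$ and $\theta=A\sqrt{d/m}$. Let $v_i'$ be $v_i$ clipped to $[-\theta,\theta]$, and put
$$e_i=v_i-v_i',\qquad w_i=\phi_iv_i',\qquad r=\sum_i\phi_ie_i.$$
The conditional mean and the first two bounds follow, with $K_0=A\sqrt{d/\alpha}$.

For $i\ne j$, averaging over $c_i$ and $c_j$ gives $\mathbb E[\phi_ie_i\phi_je_j]=\mathbb E[\partial_je_i\,\partial_ie_j]$. Therefore
$$\|r\|^2\le\sum_i\Big(\|e_i\|^2+\sum_{j\ne i}\|\partial_je_i\|^2\Big).$$
Let $E_i=\{|v_i|>\theta\}$. Then $\Pr(E_i)\le A^{-2}$ and $|e_i|\le|v_i|\mathbf 1_{E_i}$. Let $E_{ij}$ be the event that $E_i$ holds for at least one value of $c_j$, so that $\Pr(E_{ij})\le A^{-2}/\alpha$. Since $e_i$ is a 1-Lipschitz function of $v_i$ that vanishes off $E_i$, we have $|\partial_je_i|\le|\partial_jv_i|\mathbf 1_{E_{ij}}$. By (1),
$$\|r\|^2\le\frac{(9/\alpha)^{d/2}}{A\sqrt\alpha}\sum_i\Big(\|v_i\|^2+\sum_j\|\partial_jv_i\|^2\Big)\le\frac{d(9/\alpha)^{d/2}}{4A\sqrt\alpha}\le\delta^2.$$
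Finally, $\|\sum_iw_i\|\le1/2+\delta\le1$. ∎

**Lemma 3 (Level-1 inequality).** *If $g$ takes values in $[0,1]$ and has mean $a>0$, then $\sum_i\hat g(\{i\})^2\le\alpha^{-1}a^2\log(1/a)$.*

*Proof.* Let $b^2$ be the left side, assume $b>0$, and put $\xi=\sum_i\hat g(\{i\})\phi_i/b$. Each $\phi_i$ has range of length at most $\sqrt{2/\alpha}$. Jensen's inequality under the density $g/a$, followed by Hoeffding's lemma, gives
$$e^{\lambda b/a}\le\mathbb E[ge^{\lambda\xi}]/a\le e^{\lambda^2/(4\alpha)}/a.$$
Take $\lambda=2\alpha b/a$. ∎

## B Proof of Theorem 1

### B.1 Part 1

Fix a shortlist of size at most $m$ and put $P_s=p_{S_s\cap J(X)}$. This posterior changes at no more than $m$ steps. The chain rule gives $\sum_s\mathbb E\,\mathrm{KL}(P_s\Vert P_{s-1})\le\log n$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_s\mathrm{TV}(P_s,P_{s-1})\le\sqrt{(m\log n)/2}.\tag{2}$$
Under cross-entropy, predict $p_{S\cap J(X)}$. By (F2), its harm is at most the right side of (2). This proves $M(h)\le B(2h^2/\log n)$.

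For a bounded loss, let $b=\varepsilon/(2n)$. For each $v\in\mathbb Z_{\ge0}^n$, choose an action $a_v$ minimising $\sum_ybv_yL(y,a)$ to within $\varepsilon/2$. Draw $\xi$ uniformly from $[0,1)^n$, and respond to a posterior $p$ with $a_{\lfloor p/b+\xi\rfloor}$. For every $\xi$, this action has expected loss at most $\Phi(p)+nb+\varepsilon/2=\Phi(p)+\varepsilon$.

Two posteriors $p,p'$ are rounded differently with probability at most $2\,\mathrm{TV}(p,p')/b$. Each change of action causes harm at most 1. By (2), some fixed $\xi$ therefore gives $H(f)\le(4n/\varepsilon)\sqrt{(m\log n)/2}$. Any $K\ge8n^2\varepsilon^{-2}\log n$ suffices.

### B.2 Part 3 for Bounded Losses

Let $m>0$ and set
$$\delta=\frac\varepsilon{8n},\qquad N=\frac8{\alpha\delta^7},\qquad\Lambda=\frac{2N}{\alpha\delta},\qquad\tau=\frac{K_0(\alpha,\delta)}{\sqrt m},\qquad k_0=\lfloor(1-\delta)(k+1)\rfloor.$$
We apply Lemmas 2 and 3 conditionally on $X$, omitting deterministic concepts and giving them $w_i=0$. All constructions are explicit, and hence measurable in $X$.

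**Step 1: Choose a shortlist and a label.** Let $g^y=p_{[k]}(y)$ and
$$J(X)=\Big\{i:\sum_y\operatorname{Inf}_i(g^y)>d/m\Big\}.$$
Since $\sum_y(g^y)^2\le1$, we have $|J(X)|\le m$. Put $g_J^y=p_{J(X)}(y)$ and $u_S^y=1-L(y,f_S)$. Independence gives $\mathbb E[g_J^y\mid X,C_S]=p_{S\cap J(X)}(y)$. Consequently,
$$\sum_y\mathbb E[u_S^yg^y]=1-\mathcal R_S,\qquad\sum_y\mathbb E[u_S^yg_J^y]\le1-\mathbb E\,\Phi(p_{S\cap J(X)}).$$
As $\bar R(f)\le B(m)-\varepsilon$, some label $y$ satisfies
$$\frac1{k+1}\sum_{s=0}^k\mathbb E\big[u_{S_s}^y(g^y-g_J^y)\big]\ge8\delta.\tag{3}$$
Fix this label and drop its superscript. Write $u_s=u_{S_s}$ and $g_s=p_{S_s}(y)$.

**Step 2: Cut off states where the label is unlikely.** Movement of $u_s$ affects the realised loss only when $Y=y$. We therefore define
$$\chi(a)=[1+N^{-1}\log a]_+,\qquad\chi(0)=0,\qquad F_S=u_S\,\chi(p_S(y)).$$
By Lemma 2, $g-g_J=W+r+g^{\rm hi}$, where $W=\sum_iw_i$ and $|w_i|\le\tau$. Each of the following successive changes lowers the left side of (3) by at most $\delta$.

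- Replace $u_S$ by $F_S$. The cost at each depth is at most $\mathbb E[g_s(1-\chi(g_s))]\le\sup_aa\log(1/a)/N\le\delta$.
- Drop $r$, using $\|r\|\le\delta$.
- Drop $g^{\rm hi}$. Conditioning on $(X,C_S)$ retains only its terms with $T\subseteq S$. By (F3), the average over $s$ of $\|\mathbb E[g^{\rm hi}\mid\mathcal F_s]\|^2$ is at most $1/d\le\delta^2$. Now apply Cauchy–Schwarz.
- Drop the depths $s>k_0$. There are at most $\delta(k+1)$ of them, and each has $\mathbb E[F_{S_s}W]\le\|W\|\le1$.

Lemma 1 now gives $\mathbb EQ\ge4\delta$ and $\|Q\|\le1$. By (F4),
$$\Pr(Q\ge2\delta)\ge4\delta^2.\tag{4}$$
Since $|\omega_s|\le\tau$, the product rule for differences gives $Q\le\tau V+\Gamma$, where
$$V=\sum_{s=1}^k\mathbf 1\{g_s>e^{-N}\}\,|u_s-u_{s-1}|,\qquad\Gamma=\sum_{s=1}^{k_0}|\chi(g_s)-\chi(g_{s-1})|\,|\omega_s|.$$

**Step 3: Bound the contribution of the cutoff.** Let $\rho_s=|g_s-g_{s-1}|/g_{s-1}$ when $g_{s-1}\ge\alpha e^{-N}$, and $\rho_s=0$ otherwise. We claim that
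$$|\chi(g_s)-\chi(g_{s-1})|\le2\rho_s/N+4\rho_s^2.\tag{5}$$
If $g_{s-1}<\alpha e^{-N}$, then $g_s\le g_{s-1}/\alpha<e^{-N}$, so the left side vanishes. Otherwise, either $\rho_s\le1/2$ and $|\log(g_s/g_{s-1})|\le2\rho_s$, or $4\rho_s^2>1$. This proves (5).

Condition on $X$, $S_{s-1}$ and $C_{S_{s-1}}$. Then $g$ is a function of the remaining independent concepts, with mean $g_{s-1}$. The index $i_s$ is uniform among $k-s+1$ choices. Revealing concept $i$ changes the mean by its conditional level-1 coefficient times $\phi_i$. For $s\le k_0$, Lemma 3 therefore gives
$$\mathbb E\rho_s^2\le\frac{N+\log(1/\alpha)}{\alpha(k-s+1)}\le\frac{\Lambda}{k+1}.$$
Using (5), Cauchy–Schwarz and $\sum_s\|\omega_s\|^2\le1/4$, we obtain
$$\mathbb E\Gamma\le\sqrt\Lambda/N+4\tau\Lambda=\delta^3/2+4\tau\Lambda.$$
Suppose $m\ge m_0:=(8K_0\Lambda/\delta^3)^2$. Then $\mathbb E\Gamma\le\delta^3$, so $\Pr(\Gamma\ge\delta)\le\delta^2$. Together with (4), this gives $\Pr(V\ge\delta/\tau)\ge3\delta^2$.

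**Step 4: Pass to the true label.** Let $T$ be the first step at which the partial sum defining $V$ reaches $\delta/\tau$, with $T=\infty$ if there is none. This is a stopping time for $(\mathcal F_s)$. When it is finite, its last increment is positive, so $g_T>e^{-N}$. Hence
$$\Pr(T\le k,\,Y=y)=\sum_s\mathbb E[\mathbf 1\{T=s\}g_s]\ge3\delta^2e^{-N}.$$
On this event the realised loss has total variation at least $\delta/\tau$. By (F1), $\mathcal H\ge\delta\sqrt m/(2K_0)-1/2$.

Part 3 follows with the constant $\max\{2K_0/\delta,\ \sqrt{m_0},\ e^N/(3\delta^2)\}$. For $0\le m<m_0$, the claimed threshold is negative and there is nothing to prove.

### B.3 Part 3 for Cross-Entropy

Put $b=\log(2n/\varepsilon)>1$ and $L'=\min(L,b)/b$. Mark quantities computed with $L'$ by a prime. Since $L'$ is a nondecreasing 1-Lipschitz function of $L$, we have $\mathcal H'\le\mathcal H$.

For any prediction $a$, let $\tilde a(y)\propto\max(a(y),e^{-b})$. The normalising sum is at most $1+\varepsilon/2$, so $L(y,\tilde a)\le bL'(y,a)+\varepsilon/2$. Hence $B(m)\le bB'(m)+\varepsilon/2$, and
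$$b\bar R'(f)\le\bar R(f)\le B(m)-\varepsilon\le bB'(m)-\varepsilon/2.$$
Apply the bounded case with tolerance $\varepsilon/(2b)$.

### B.4 Part 2

Let $K_1\ge1$ be a constant for part 3. If $\bar R(f)\le B(m)-\varepsilon$, then $H(f)\ge\sqrt m/K_1^2-1$. For $K>K_1^4$ and $m=K(1+h)^2$, this forces $H(f)>h$, which proves part 2. Enlarging $K$ preserves all three parts, so one constant serves for all of them. ∎

## C Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Put $w_i=p_{[i]}-p_{[i-1]}$. By independence, $\mathbb E[w_i\mid X,C_{-i}]=0$ and $|w_i|\le\tau$. These are orthogonal martingale differences, so $W=p_{[k]}-p_\varnothing$ and $\sigma=\|W\|\le1/2$.

Apply Lemma 1 with $k_0=k$. Take $F_S$ to be the predicted label under 0–1 loss, and the predicted probability of label 1 under cross-entropy. By Lemma 1 and (F1),
$$\|Q\|\le3/4,\qquad Q\le\tau(2\mathcal H+1).$$

Under 0–1 loss,
$$\mathcal R_S=\mathbb E[p_{[k]}+F_S(1-2p_{[k]})],\qquad B(0)\le\mathbb E[p_\varnothing+F_S(1-2p_\varnothing)].$$
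Subtracting and averaging gives $\gamma\le2\mathbb EQ$, which proves the first bound. If $\gamma>0$, then (F4) gives $\Pr(Q\ge\gamma/4)\ge\gamma^2/9$, which proves the second.

Under cross-entropy with $p_\varnothing=1/2$, the inequality $\log u\le u-1$ gives
$$\log2-\mathcal R_S\le\mathbb E[(2F_S-1)(2Y-1)]=4\,\mathbb E[F_SW].$$
Thus $\gamma\le4\mathbb EQ$. ∎

*Proof of Theorem 3.* Fix $(X,C)$ and $t$. Regard $p:S\mapsto p_S$ and $q:S\mapsto f_S$ as functions of the independent bits $\mathbf 1\{i\in S\}$, with norms and inner products under $\nu_t$. Write $\Delta_iq=q_{S\cup\{i\}}-q_{S\setminus\{i\}}$. Let $\operatorname{Av}$ denote averaging over $(X,C)$ and uniform $t$. Then
$$\bar R(f)-B(k)\ge2\operatorname{Av}\|q-p\|^2,\tag{6}$$
$$\operatorname{Av}\sum_i\|\Delta_iq\|_1\le2H(f)+1,\qquad\operatorname{Av}\sum_i\|\Delta_ip\|^2\le1.\tag{7}$$
These three bounds follow from (F3), combined respectively with Pinsker's inequality, (F1), and orthogonality of the increments of $p_{S_s}$.

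*Part 1.* Reveal the bits in index order. This writes $p-\mathbb E_Sp=\sum_i(\mathbf 1\{i\in S\}-t)v_i$, where $v_i$ depends only on earlier bits and is an average of $\Delta_ip$. In particular, $|v_i|\le\tau$. Therefore
$$\operatorname{Cov}(q,p)=t(1-t)\sum_i\langle\Delta_iq,v_i\rangle\le\frac\tau4\sum_i\|\Delta_iq\|_1.$$
Now use $\|q-p\|^2\ge\operatorname{Var}(p)-2\operatorname{Cov}(q,p)$, together with (6) and (7).

*Part 2.* Let $\delta=\varepsilon/13$ and $t\in[\delta,1-\delta]$. Apply Lemma 2 to $p$ with $\alpha=\delta$ and $J=\{i:\operatorname{Inf}_i(p)>d/m\}$, which has size at most $m$. Let $\Pi$ be the orthogonal projection $\Pi v=v-\mathbb E_S[v\mid S\cap J]$. Then
$$\|q-p\|^2\ge\|\Pi q-\Pi p\|^2\ge\|\Pi p\|^2-2\langle q,\Pi p\rangle.$$
Each $w_i$ is orthogonal to the function $S\mapsto q_{S\setminus\{i\}}$, so
$$\langle q,\Pi p\rangle\le\frac{K_0}{\sqrt m}\sum_i\|\Delta_iq\|_1+\delta+\|p^{\rm hi}\|.$$
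Also $d\|p^{\rm hi}\|^2\le\sum_i\|\partial_ip\|^2\le\sum_i\|\Delta_ip\|^2$.

Choose $m=(2K_0/\delta)^2(1+H(f))^2$. By (7) and Cauchy–Schwarz, each of the three terms bounding $\langle q,\Pi p\rangle$ contributes at most $\delta$ after averaging. The omitted values of $t$ contribute at most $\delta/2$ to $D(m)$. Thus (6) gives
$$\bar R(f)-B(k)\ge2\big(D(m)-\delta/2-6\delta\big)=2D(m)-\varepsilon.\qquad∎$$

## D Proofs of Theorems 4 and 5

*Proof of Theorem 4.* By (F2), $H(f^{\rm w})\le\mathbb E\,\mathrm{TV}(p_{[k]},p_\varnothing)\le1$. So $\mathcal L(f)\le\mathcal L(f^{\rm w})$ implies
$$(\mathcal R_\varnothing-\mathcal R_\varnothing^*)+\lambda_{\rm int}(\mathcal R_{[k]}-\mathcal R_{[k]}^*)+\frac{\lambda_{\rm mono}}kH(f)\le\frac{\lambda_{\rm mono}}k.$$
All three terms on the left are nonnegative. Part 1 follows, using Theorem 1 with $h=1$.

For part 2, let $f'$ agree with $f$ at $[k]$ and output $f_\varnothing$ elsewhere. Its initial and endpoint risks are those of $f$. Its cumulative harm is $[\ell_{[k]}-\ell_\varnothing]_+\le\mathcal H$. This inequality is strict whenever the loss of $f$ both rises and falls along the path.

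Minimality therefore forces $s\mapsto\ell_{S_s}$ to be monotone almost surely. There are finitely many orderings, concept vectors and labels. For almost every $x$, monotonicity thus holds for every ordering, every possible $c$ and every $y$. Every set $S$ lies on some path, which proves the claim. ∎

*Proof of Theorem 5.* Here let $\mathcal F_s$ be generated by $X$, the policy's randomness and the first $s$ corrections. The policy uses only observed information, so $Y$ has law $p_{S_s}$ given $\mathcal F_s$. The update rule ensures $\mathrm{KL}(p_{S_s}\Vert q_s)\le\varepsilon$, which bounds the excess risk.

Put $\ell_s=-\log q_s(Y)$. Let $\kappa_s=\mathrm{KL}(p_{S_s}\Vert q_{s-1})$ if step $s$ updates the output, and $\kappa_s=0$ otherwise. Then
$$\mathbb E[\ell_{s-1}-\ell_s\mid\mathcal F_s]=\kappa_s\ge0.$$
Hence risk never increases, and $\sum_s\mathbb E\kappa_s=\mathbb E\ell_0-\mathbb E\ell_k\le I(Y;C\mid X)$. Since $\kappa_s$ is either zero or greater than $\varepsilon$, (F2) gives
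$$\mathbb E\big[[\ell_s-\ell_{s-1}]_+\mid\mathcal F_s\big]\le\sqrt{\kappa_s/2}\le\kappa_s/\sqrt{2\varepsilon}.$$
Summing over $s$ completes the proof. ∎
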